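# Train with the SDE, Deploy the ODE: A Sharp Noise Threshold for Flow Matching Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

Reinforcement learning (RL) for flow matching models commonly optimizes a stochastic sampler and then deploys a deterministic one. We determine exactly which noise schedules $\lambda_t$ justify this practice for KL-regularized RL in continuous time. If $\lambda_t\le 2(1-t)/t$ throughout, the regret of the deployed ODE is at most an explicit constant times the regret of the SDE training objective. The constant depends only on the schedule and equals $1$ for Flow-GRPO. The trained model may be arbitrarily far from the pretrained one. If the inequality fails at even one time, exact training of an exactly pretrained model can keep the SDE reward near $1$ while the ODE reward falls from near $1$ to near $0$. Strictly below the threshold, pretraining is unnecessary: $k$ proximal policy updates on the SDE, from any smooth initial network, give an ODE policy within $O(\log k/k)$ of the optimal return.

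## 1 Introduction

Flow matching (Lipman et al., 2022) generates samples by integrating a learned velocity field along an ordinary differential equation (ODE). Policy gradient methods need random transitions. Many RL methods therefore train the velocity inside a stochastic differential equation (SDE) and switch the noise off afterwards. Examples are Flow-GRPO (Liu et al., 2025) and DanceGRPO (Xue et al., 2025) in visual generation, and Flow-SDE (Chen et al., 2025) and FMPO-CPPO (Su et al., 2026) in control.

The two samplers have the same marginals when the velocity is an exact flow matching velocity. RL generally destroys this property, so it is unclear why the deployed sampler should benefit from training.

Two guarantees are available. Domingo-Enrich et al. (2024) show that the *memoryless* schedule $\lambda_t=2(1-t)/t$ makes both samplers produce the reward-tilted distribution, and that this schedule is needed for that conclusion. The methods above use other schedules. Su et al. (2026) allow a range of schedules, but require the trained velocity to stay near the pretraining target. Their error term is always at least the SDE improvement itself (Remark 4.1), and they leave RL beyond fine-tuning open.

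We compare the rewards of the two samplers directly, without requiring their distributions to be close. The governing quantity is the **noise ratio**
$$\eta_t:=\frac{t\,\lambda_t}{2(1-t)} .$$

**Contributions.**

- **Transfer below the threshold.** If $\eta_t\le1$ throughout, deployment regret is at most $\Lambda$ times training regret, in every dimension and for every reward and regularization strength (Theorem 4.1). For nonincreasing $\eta$ we have $\Lambda=1$, and training never lowers the deployed reward below that of the pretrained model.
- **Collapse above the threshold.** If $\eta_t>1$ at some time, no such bound holds and deployment can lose almost all reward (Theorem 4.2).
- **RL beyond fine-tuning.** For $\eta_t<1$, transfer extends to arbitrary initial networks and imperfect actors (Theorem 4.3). In a Markov decision process, the deployed policy converges to the optimal return. With exact pretraining and the Flow-GRPO schedule, it also dominates the running average of the training returns (Theorem 4.4).

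**Related Works.** Appendix A discusses earlier results and the ideas we borrow.

**Organization.** Section 2 fixes notation and Section 3 describes the training procedures. Section 4 states the theorems, and Section 5 discusses their scope. Appendices B–D contain the proofs.

**Table 1.** The classification applied to existing schedules. The first three rows follow the parameterization of Su et al. (2026), with $a>0$ and stopping time $T$.

| Method | $\lambda_t$ | Regret transfers exactly when | $\Lambda$ |
|---|---|---|---|
| Flow-GRPO, Flow-SDE | $a(1-t)/t$ | $a\le2$ | $1$ |
| FMPO-CPPO | $a(1-t)$ | $aT\le2$ | $1+aT/2$ |
| DanceGRPO | $a$ | $aT\le2(1-T)$ | $1+aT/(2-2T)$ |
| Adjoint Matching | $2(1-t)/t$ | always | $1$ |

## 2 Preliminaries

**Flow Matching.** Fix a stopping time $T\in(0,1)$. Write $C_b^\infty$ for the bounded smooth functions whose derivatives are all bounded. We use three classes of velocities $u(x,t)$ on $\mathbb R^d$.

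- $u$ is *admissible* if it is measurable and smooth in $x$, and each of $|u(0,t)|$ and $\sup_x|D_x^ju(x,t)|$, $j\ge1$, is integrable and locally bounded on $(0,T]$.
- $u$ is *regular* if it and all its $x$-derivatives are continuous on $\mathbb R^d\times[0,T]$, and the derivatives of each order $j\ge1$ are bounded. Every SiLU multilayer perceptron is regular.
- $u$ is *exact* if it is regular and $u(x,t)=\mathbb E[X_1-X_0\mid X_t=x]$. Here $X_t=tX_1+(1-t)X_0$, and $X_0\sim N(0,I)$ is independent of a square-integrable target $X_1$. Bounded and Gaussian targets give exact velocities.

ODE inference is
$$\dot Y_t=u(Y_t,t),\qquad Y_0\sim N(0,I).\tag{2.1}$$
For exact $u$, the law $p_t$ of $Y_t$ is that of $X_t$, and $\nabla\log p_t(x)=(tu(x,t)-x)/(1-t)$.

**Flow Matching SDE Inference.** A *schedule* is $\lambda_t=2\eta_t(1-t)/t$, where $\eta\in C^1([0,T])$ is positive on $(0,T]$. SDE inference is
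$$dZ_t=\Big[(1+\eta_t)\,u(Z_t,t)-\frac{\eta_t}{t}Z_t\Big]dt+\sqrt{\lambda_t}\,dW_t,\qquad Z_0\sim N(0,I).\tag{2.2}$$
When $\eta_0>0$ the coefficients are singular at $0$, and we read (2.2) in the integral form (B.1). For exact $u$ we have $Z_t\sim p_t$.

Write $\mathbb E^u$ for expectation under (2.2). The KL penalty between two velocities is the Girsanov cost
$$K(u\,|\,u')=\int_0^T\frac{(1+\eta_t)^2}{2\lambda_t}\,\mathbb E^u|u-u'|^2(Z_t,t)\,dt .$$
It is the continuous-time form of the sum of per-step Gaussian KL penalties.

**Markov Decision Processes.** An MDP has finitely many states $s$, actions $a\in\mathbb R^d$, rewards $R(s,a)\in[0,1]$, transitions $P(s'|s,a)$ and discount $\gamma\in[0,1)$. We assume $R(s,\cdot),P(s'|s,\cdot)\in C_b^\infty$. The optimal value functions over all policies are $V^\star$ and $Q^\star$.

## 3 Flow Reinforcement Learning with Deterministic Deployment

### 3.1 Flow Matching RL Fine-Tuning

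Let $u_0$ be a regular initial velocity, $r\in C_b^\infty$ a reward and $\beta>0$. Put $J_{\rm SDE}(u)=\mathbb E^ur(Z_T)$ and $J_{\rm ODE}(u)=\mathbb E\,r(Y_T)$. Training solves
$$F:=\max_{u\text{ admissible}}\ \big\{J_{\rm SDE}(u)-\beta K(u\,|\,u_0)\big\}.\tag{3.1}$$
The training and deployment regrets are
$$\mathrm{Reg}_{\rm train}=\sup r-F,\qquad \mathrm{Reg}_{\rm ODE}(u)=\sup r-J_{\rm ODE}(u).$$
Thus $\mathrm{Reg}_{\rm train}$ includes the KL penalty.

The solution of (3.1) is classical. Define
$$h(x,t)=\mathbb E^{u_0}\big[e^{r(Z_T)/\beta}\mid Z_t=x\big],\qquad U=\beta\log h,\qquad u_\beta=u_0+\frac{\lambda_t}{1+\eta_t}\nabla\log h .$$

**Proposition 3.1 (Optimal Velocity).** The velocity $u_\beta$ is admissible, and $F=\mathbb E\,U(G,0)$ for $G\sim N(0,I)$. Every admissible $u$ satisfies
$$J_{\rm SDE}(u)-\beta K(u\,|\,u_0)=F-\beta K(u\,|\,u_\beta).\tag{3.2}$$
Hence $u_\beta$ is the maximizer in (3.1), unique up to a null set of times.

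*Proof.* See Appendix B.1. ∎

### 3.2 Flow Matching Policy Optimization

A flow policy assigns a velocity to each state. It executes the action $Z_T$ in training and $Y_T$ in deployment. At iteration $j$, let $V_j,Q_j$ be the value functions of the SDE policy of $u_j$. Let $V_j^{\rm ODE}$ be the value of its ODE policy.

Fix a step size $\alpha>0$. Given any critics with $\widehat Q_j(s,\cdot)\in C_b^\infty$ and $\|\widehat Q_j-Q_j\|_\infty\le\epsilon$, the proximal update at each state is
$$u_{j+1}=\operatorname*{arg\,max}_{u\text{ admissible}}\ \big\{\alpha\,\mathbb E^u\widehat Q_j(s,Z_T)-K(u\,|\,u_j)\big\}.\tag{3.3}$$
This is the KL-penalty form of PPO applied to the whole inference chain, also called path-space mirror descent. It never evaluates the ODE.

### 3.3 Deployment as Guidance

Suppose $u_0$ is exact. The densities proportional to $p_th(\cdot,t)$ are transported by $u_0+\frac{\lambda_t}2\nabla\log h$. The deployed velocity is instead
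$$u_\beta=u_0+w_t\,\frac{\lambda_t}{2}\nabla\log h,\qquad w_t:=\frac{2}{1+\eta_t}.$$
Switching the noise off therefore acts as guidance with weight $w_t$, and $w_t\ge1$ exactly when $\eta_t\le1$.

Let $\rho_t$ be the law of the deployed ODE. Along each of its trajectories, Lemma B.3 gives
$$\frac{d}{dt}U(Y_t,t)=\frac{\beta(1+\eta_t)}2\,\frac d{dt}\log\frac{\rho_t}{p_t}(Y_t)+\frac{\beta(1-\eta_t^2)}{2\lambda_t}\,|u_\beta-u_0|^2 .\tag{3.4}$$
In expectation, the first term is a multiple of the derivative of a relative entropy. The second changes sign at $\eta_t=1$.

## 4 Theoretical Analysis

From now on, $p_t$ is the law of the ODE of $u_0$, and $\rho_t$ is the law of the deployed ODE. Define
$$\Lambda=\exp\int_0^T\frac{(\dot\eta_t)_+}{1+\eta_t}\,dt .$$
If $\eta$ is nonincreasing, then $\Lambda=1$. If $\eta$ is nondecreasing and at most $1$, then $\Lambda\le2$.

### 4.1 SDE-to-ODE Performance Transfer

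**Theorem 4.1 (Transfer Below the Threshold).** Suppose $\eta_t\le1$ on $[0,T]$ and $u_0$ is exact. In every dimension, for every $r\in C_b^\infty$ and $\beta>0$,
$$\mathrm{Reg}_{\rm ODE}(u_\beta)+\frac{\beta(1+\eta_T)}2\,\mathrm{KL}(\rho_T\|p_T)\ \le\ \Lambda\cdot\mathrm{Reg}_{\rm train}.$$
In particular, if $\eta$ is also nonincreasing, then
$$J_{\rm ODE}(u_\beta)-\frac\beta2\,\mathrm{KL}(\rho_T\|p_T)\ \ge\ F\ \ge\ J_{\rm ODE}(u_0).$$

*Proof.* See Appendix B.2. ∎

Smoothness serves only to define the dynamics, and no derivative bound enters the inequality. For $\eta\equiv1$ the first inequality is an equality.

**Remark 4.1 (Comparison with the Perturbative Bound).** In the notation of Su et al. (2026, Theorem 4.2), an SDE gain $\Delta_k$ yields an ODE gain of at least $\Delta_k-2R(\delta_k+\delta_{k+1})$, where $\delta_k\ge\frac12\sqrt{C_{\lambda,T}}\,\epsilon_k$. Their Girsanov estimate also places the $k$-th SDE law within total variation $\frac12\sqrt{C_{\lambda,T}}\,\epsilon_k$ of the fixed reference law. Hence $\Delta_k\le2R(\delta_k+\delta_{k+1})$, and that guaranteed gain is never positive. For nonincreasing $\eta\le1$, Theorem 4.1 guarantees the entire gain in the training objective.

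### 4.2 Sharpness of the Threshold

**Theorem 4.2 (Collapse Above the Threshold).** Fix any schedule with $\max_{[0,T]}\eta>1$, and any $\delta>0$. For every sufficiently small $\beta>0$ there are a dimension $d$, an exact velocity $u_0$ and a reward $r\in C_b^\infty$ with values in $[0,1]$ such that
$$J_{\rm SDE}(u_\beta)\ge F\ge J_{\rm ODE}(u_0)\ge1-\delta,\qquad\text{but}\qquad J_{\rm ODE}(u_\beta)\le\delta .$$

*Proof.* See Appendix C. ∎

The schedule may exceed the threshold by an arbitrarily small amount on an arbitrarily short interval. Taking $1/\beta$ to be a multiple of $\alpha$ shows that the collapse also occurs along the iteration (3.3), for every step size (Lemma D.1).

**Corollary 4.1 (Classification of Schedules).** For a fixed schedule, the following are equivalent.

1. $\lambda_t\le2(1-t)/t$ for all $t\in(0,T]$.
2. There is a constant $C$ such that $\mathrm{Reg}_{\rm ODE}(u_\beta)\le C\,\mathrm{Reg}_{\rm train}$ for all $d,r,\beta$ and exact $u_0$.
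3. Along every sequence of such instances with rewards in $[0,1]$, $\mathrm{Reg}_{\rm train}\to0$ implies $\mathrm{Reg}_{\rm ODE}(u_\beta)\to0$.

*Proof.* Theorem 4.1 gives 1⇒2, and 2⇒3 is immediate. If 1 fails, Theorem 4.2 gives instances with $\mathrm{Reg}_{\rm train}\le\delta$ and $\mathrm{Reg}_{\rm ODE}(u_\beta)\ge1-2\delta$. ∎

### 4.3 Transfer without Pretraining

For a regular $u_0$, define its *score defect*
$$\zeta_t(x)=\frac{tu_0(x,t)-x}{1-t}-\nabla\log p_t(x).$$
It vanishes when $u_0$ is exact.

**Theorem 4.3 (Arbitrary Initialization and Imperfect Actors).** Suppose $\eta_t<1$ on $[0,T]$ and $u_0$ is regular.

(a) For admissible $e$, let $Y$ be the ODE of $u_\beta+e$. Then
$$\mathrm{Reg}_{\rm ODE}(u_\beta+e)\le\Lambda\Big(\mathrm{Reg}_{\rm train}+\beta\int_0^T\mathcal E_t\,dt\Big),$$
where, with all functions evaluated at $(Y_t,t)$,
$$\mathcal E_t=\mathbb E\Big[\frac{|2e-\lambda_t\zeta_t|^2}{4\lambda_t(1-\eta_t)}+\big|\operatorname{div}e+e\cdot\nabla\log p_t\big|\Big].$$

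(b) There is a constant $C$, depending only on $u_0$, $d$ and the schedule, such that for all $r$ and $\beta$,
$$\mathrm{Reg}_{\rm ODE}(u_\beta)\le C\,(\mathrm{Reg}_{\rm train}+\beta).$$

*Proof.* See Appendix B.2. ∎

Part (b) does not assume that the initial ODE and SDE are close. The additive cost of their mismatch vanishes with $\beta$.

### 4.4 Global Convergence of the Deployed Policy

**Theorem 4.4 (Policy Optimization).** Run (3.3) with critic error at most $\epsilon$.

(a) Suppose the initial velocities are exact, and $\eta$ is nonincreasing and at most $1$. For every $k\ge1$ and every state $s$,
$$V_k^{\rm ODE}(s)\ \ge\ \frac1k\sum_{j=0}^{k-1}V_j(s)-\frac{2\epsilon}{1-\gamma}.$$

(b) Suppose either that the initial velocities are exact and $\eta\le1$, or that they are regular and $\eta<1$. Suppose also that each $Q^\star(s,\cdot)$ attains its supremum. For all $k\ge2$,
$$\|V^\star-V_k^{\rm ODE}\|_\infty\le C\Big(\frac{\log k}{k}+\epsilon\Big),$$
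where $C$ depends only on the MDP, $u_0$, $\alpha$ and the schedule.

*Proof.* See Appendix D. ∎

**Remark 4.2 (Practical Implication).** The memoryless schedule is the ceiling on exploration noise for a model that will be deployed as an ODE. The coefficients that Su et al. (2026) report for the first two rows of Table 1 all lie strictly below it. A constant schedule crosses it once $T>2/(2+a)$. Theorem 4.4 needs accurate critic values, but no accuracy of their gradients.

## 5 Discussion and Conclusion

SDE training carries a uniform regret guarantee to ODE deployment exactly when the noise never exceeds the memoryless level. The guarantee comes from the sign of the last term in (3.4), and it requires no agreement between the two output distributions.

The results concern continuous-time samplers and updates solved over all admissible velocities. Approximation enters only through the actor error in Theorem 4.3 and the critic error in Theorem 4.4. We do not analyze time discretization, clipping, or gradient descent on network weights. The constants in Theorems 4.3(b) and 4.4(b) may be large, and Theorem 4.2 is a worst-case statement. We leave open whether $\Lambda$ is the best constant when $\eta$ increases somewhere.

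# Appendix

## A Related Works

**RL Fine-Tuning for Flow-Based Policies.** The ODE–SDE setting and the transfer question follow Su et al. (2026). The closest result is that of Domingo-Enrich et al. (2024), which covers the equality case $\eta\equiv1$ of Theorem 4.1. Proposition 3.1 is the standard logarithmic transform of KL control (Kappen, 2005). Gong et al. (2026) use path-space mirror descent for generative policies. The telescoping argument in Appendix D follows the analysis of natural policy gradient by Agarwal et al. (2021). The new part of Theorem 4.4 is its conclusion about the ODE policy.

**Flow Matching Error Bounds.** Benton et al. (2023) bound ODE error under Lipschitz assumptions. Deveney et al. (2023) bound the ODE–SDE gap by a Fokker–Planck residual. Lu et al. (2022) identified the difference between a model's score and the score of its own ODE, which is our $\zeta$. Beltran-Velez et al. (2026) show that a small adversarial velocity error can destroy the ODE reward. In Theorem 4.2, both pretraining and RL are exact.

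**Guidance.** Li and Jiao (2025), Jiao et al. (2025) and Takakura et al. (2026) prove improvement guarantees for guided stochastic samplers. Chidambaram et al. (2024) and Dandapanthula and Boffi (2026) analyze guidance for special families of targets.

For classifier-free guidance, the discrepancy between the guided density and a geometric average of densities is computed by Skreta et al. (2025) and, along ODE characteristics, by Jiang and Ma (2026). Lemma B.3 is a calculation of the same kind for the value function of an SDE with arbitrary noise and initial velocity.

**Tools for the Lower Bound.** Lemma C.2 uses the principle that an eigenfunction with nearly constant squared gradient behaves like a Gaussian coordinate (see Ledoux, 2012). It also uses the relative entropy method (Yau, 1991).

## B Proofs of Theorems 4.1 and 4.3

### B.1 Preliminaries

Let $m_t=\exp(-\int_t^T\eta_s\,ds/s)$. This function is increasing, $m_T=1$, and $\lambda_tm_t\le2\dot m_t$. The integral form of (2.2) is
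$$m_tZ_t=m_0Z_0+\int_0^tm_s(1+\eta_s)u(Z_s,s)\,ds+\int_0^tm_s\sqrt{\lambda_s}\,dW_s.\tag{B.1}$$
If $\eta_0=0$, then $\eta_t/t$ extends continuously to $0$, $m_0>0$, and the SDE is nonsingular. If $\eta_0>0$, then $m_0=0$ and the solution forgets $Z_0$.

**Lemma B.1 (Well-Posedness).**

(i) For admissible $u$, equation (B.1) has a unique solution with $\sup_t\mathbb E|Z_t|^2<\infty$. For exact $u$, its marginals are those of the ODE.

(ii) For $j\ge1$, we have $\sup_x|D^j_xU(x,t)|\le C_jm_t$. As $t\to0$, the function $U(\cdot,t)$ converges locally uniformly to a function $U(\cdot,0)$, which is constant if $m_0=0$.

*Proof.* (i) Divide (B.1) by $m_t$. Each coordinate of the noise term has variance at most $m_t^{-2}\int_0^t2m_s\dot m_s\,ds\le1$. Also $m_s/m_t\le1$, and the Lipschitz constant of $u$ is integrable. Picard iteration and Grönwall's inequality give existence and uniqueness.

For exact $u$, the SDE started from $p_s$ at time $s>0$ has marginals $p_t$, by the Fokker–Planck equation. Synchronous coupling gives
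$$W_2(\mathrm{Law}\,Z_t,p_t)\le C\,\frac{m_s}{m_t}\,W_2(\mathrm{Law}\,Z_s,p_s).$$
The right side vanishes as $s\to0$. Indeed, either $m_s\to0$ with bounded second moments, or both laws tend to $N(0,I)$ in $W_2$.

(ii) Let $Z_s^{t,x}$ solve the SDE of $u_0$ from $x$ at time $t>0$. Differentiating the equation for $m_sZ_s^{t,x}$ and applying Grönwall gives $|D_xZ_s^{t,x}|\le Cm_t/m_s$. The same bound holds for each higher derivative by induction, because its forcing terms are products of lower derivatives and $m_t/m_s\le1$.

Hence $|D_x^jh|\le C_jm_t$. Since $h$ is bounded below by a positive constant, the same holds for $U$. If $m_0>0$, continuity at $t=0$ is standard. If $m_0=0$, then $\nabla h\to0$ uniformly, while $\mathbb E^{u_0}h(Z_t,t)$ is constant and $Z_t$ is bounded in $L^2$. So $h(\cdot,t)$ converges locally uniformly to that constant. ∎

Put $\hat s=(tu_0-x)/(1-t)$. The drift of the initial SDE is $u_0+\frac\lambda2\hat s$. The backward Kolmogorov equation for $h$ gives, on $(0,T]$,
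$$\partial_tU+\Big(u_0+\frac\lambda2\hat s\Big)\cdot\nabla U+\frac\lambda2\Delta U+\frac{\lambda}{2\beta}|\nabla U|^2=0,\qquad U(\cdot,T)=r.\tag{B.2}$$

**Proof of Proposition 3.1.** The field $u_\beta-u_0$ and its derivatives are $O(\lambda_tm_t)=O(\dot m_t)$, so $u_\beta$ is admissible. Apply Itô's formula and (B.2) on $[t,T]$, and let $t\to0$ using Lemma B.1. This gives
$$J_{\rm SDE}(u)-\mathbb E\,U(G,0)=\int_0^T\mathbb E^u\Big[(1+\eta)(u-u_0)\cdot\nabla U-\frac\lambda{2\beta}|\nabla U|^2\Big]dt,$$
with an absolutely convergent integral. The integrand equals
$$\frac{\beta(1+\eta)^2}{2\lambda}\big(|u-u_0|^2-|u-u_\beta|^2\big).$$
This proves (3.2), where both sides may equal $-\infty$, and identifies $F$. Uniqueness holds because $Z_t$ has full support for $t>0$. ∎

**Lemma B.2 (Score Defect).** For regular $u_0$,
$$|\nabla\log p_t(x)|\le C(1+|x|),\qquad |\zeta_t(x)|\le Ct(1+|x|).$$

*Proof.* Let $x_t$ follow the ODE of $u_0$ and put $s_t=\nabla\log p_t(x_t)$. Differentiating the continuity equation gives
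$$\dot s_t=-(Du_0)^\top s_t-\nabla\operatorname{div}u_0,\qquad s_0=-x_0.$$
By Grönwall, $|s_t+x_0|+|x_t-x_0|\le Ct(1+|x_0|)$ and $1+|x_0|\le C(1+|x_t|)$. Therefore $|\nabla\log p_t(x)+x|\le Ct(1+|x|)$. The same bound holds for $\hat s+x=t(u_0-x)/(1-t)$. ∎

**Lemma B.3 (Pathwise Identity).** Let the schedule be arbitrary, $u_0$ regular and $e$ admissible. Let $Y$ be the ODE of $u_\beta+e$. Write $v=u_\beta-u_0$, $c_t=(1+\eta_t)/2$ and $f_t=\rho_t/p_t$. Along every trajectory, for almost every $t$,
$$\frac{dU}{dt}=\beta c\Big[\frac{d\log f}{dt}+\frac{(1-\eta)|v|^2+(2e-\lambda\zeta)\cdot v}{\lambda}+\operatorname{div}e+e\cdot\nabla\log p\Big].\tag{B.3}$$
Each term is absolutely integrable over time and the initial condition.

*Proof.* Admissible velocities generate smooth diffeomorphisms, so $p_t$ and $\rho_t$ are smooth and positive. Their continuity equations give, along $Y$,
$$\frac{d\log\rho}{dt}=-\operatorname{div}(u_0+v+e),\qquad \frac{d\log p}{dt}=-\operatorname{div}u_0+(v+e)\cdot\nabla\log p.$$
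Hence
$$\frac{d\log f}{dt}=-\operatorname{div}(v+e)-(v+e)\cdot\nabla\log p.\tag{B.4}$$
Next, $\nabla U=2c\beta v/\lambda$. By (B.2),
$$\frac{dU}{dt}=\partial_tU+(u_0+v+e)\cdot\nabla U=\beta c\Big[\frac{2(v+e)\cdot v-2c|v|^2}{\lambda}-\hat s\cdot v-\operatorname{div}v\Big].$$
Substituting $2-2c=1-\eta$, $\hat s=\nabla\log p+\zeta$ and (B.4) gives (B.3). Integrability follows from Lemmas B.1 and B.2, the bound $\lambda m\le2\dot m$, and $\sup_t|Y_t|\le C(1+|Y_0|)$. ∎

### B.2 Main Proofs

Let $D_t=\mathrm{KL}(\rho_t\|p_t)=\mathbb E\log f_t(Y_t)$, and define
$$\Phi_t=\sup r-\mathbb E\,U(Y_t,t)+\beta c_tD_t .$$
By Lemma B.3, $\Phi$ is absolutely continuous. Since $U\le\sup r$, we have $0\le\beta c_tD_t\le\Phi_t$. By Proposition 3.1,
$$\Phi_0=\mathrm{Reg}_{\rm train},\qquad \Phi_T=\mathrm{Reg}_{\rm ODE}(u_\beta+e)+\beta c_TD_T.$$

**Proof of Theorem 4.1.** Here $e=0$, $\zeta=0$ and $\eta\le1$. Taking expectations in (B.3) gives
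$$\dot\Phi_t=\beta\dot c_tD_t-\frac{\beta c_t(1-\eta_t)}{\lambda_t}\,\mathbb E|v(Y_t,t)|^2\ \le\ \frac{(\dot c_t)_+}{c_t}\,\Phi_t .$$
Grönwall's inequality yields $\Phi_T\le\Lambda\Phi_0$. Choosing $u=u_0$ in (3.1) gives $F\ge J_{\rm SDE}(u_0)=J_{\rm ODE}(u_0)$. ∎

**Proof of Theorem 4.3.** Completing the square gives
$$(1-\eta)|v|^2+(2e-\lambda\zeta)\cdot v\ge-\frac{|2e-\lambda\zeta|^2}{4(1-\eta)}.$$
Since $c_t\le1$, equation (B.3) implies
$$\dot\Phi_t\le\frac{(\dot c_t)_+}{c_t}\Phi_t+\beta\mathcal E_t.\tag{B.5}$$
Grönwall's inequality proves (a).

For (b), take $e=0$. Lemma B.2, together with $\lambda_t\le2/t$ and $\max\eta<1$, gives $\mathcal E_t\le C(1+\mathbb E|Y_t|^2)$. The flow of $u_0$ has linear growth, so $\sup_t\int e^{b|x|^2}dp_t<\infty$ for some $b>0$. The entropy inequality gives
$$b\,\mathbb E|Y_t|^2\le D_t+\log\int e^{b|x|^2}dp_t .$$
Thus $\beta\mathcal E_t\le C(\beta+\beta D_t)\le C(\beta+2\Phi_t)$, with $C$ independent of $r$ and $\beta$. Insert this into (B.5) and apply Grönwall. ∎

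## C Proof of Theorem 4.2

We first construct a one-dimensional collapse for a constant weight $w<1$. We then construct data for which this entire evolution takes place near a single prescribed time.

### C.1 Preliminaries

Let $\mu_n=N(0,I_n)$ and $\mathcal L=\Delta-y\cdot\nabla$. Let $\mathsf P_\tau=e^{\tau\mathcal L}$ be the Ornstein–Uhlenbeck semigroup, in any dimension. Change coordinates by
$$\varsigma_t=\sqrt{t^2+(1-t)^2},\qquad y=x/\varsigma_t,\qquad\theta=\log(t/\varsigma_t)\in(-\infty,\theta_T],\quad\theta_T<0.$$
Then $d\theta=(1-t)\,dt/(t\varsigma_t^2)$ and $\lambda_t\,dt/\varsigma_t^2=2\eta\,d\theta$.

Take data with law $g\mu_n$, where $g$ is continuous and bounded between positive constants. The marginal at time $\theta$ is $p_\theta=g_\theta\mu_n$, with $g_\theta=\mathsf P_{-\theta}g$. We write $\mathbb E_\theta$ for expectation under $p_\theta$. The flow matching velocity is
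$$u_0=\dot\varsigma_t\,y+\frac{1-t}{t\varsigma_t}\nabla\log g_\theta(y).$$
It is regular: by Gaussian smoothing, each derivative of $g_\theta$ is $e^\theta=t/\varsigma_t$ times a function that is bounded and continuous for $t\in[0,T]$.

In these coordinates, the initial SDE has generator $\mathcal A=(1+\eta)\nabla\log g_\theta\cdot\nabla+\eta\mathcal L$. The deployed ODE is
$$\frac{dY}{d\theta}=\nabla\log g_\theta+w\eta\nabla\log h,\qquad w=\frac2{1+\eta}.\tag{C.1}$$

**Lemma C.1 (One-Dimensional Collapse).** Let $w\in(0,1)$ and $\delta\in(0,\frac12)$. For every sufficiently small $\beta$ there is $\bar r\in C_b^\infty(\mathbb R)$, with values in $[0,1]$, that has the following property. Put $H=e^{\bar r/\beta}$, and let $\Psi_N$ be the flow from $\tau=N$ down to $\tau=0$ of
$$-\frac{d\xi}{d\tau}=w\,(\log\mathsf P_\tau H)'(\xi).\tag{C.2}$$
Then $\int\bar r\,d\mu_1\ge1-3\delta$, and $\int\bar r\circ\Psi_N\,d\mu_1\le3\delta$ for every $N\ge1$.

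*Proof.* Let $\chi$ be smooth, even and nondecreasing in $|\xi|$, equal to $0$ on $[-\delta,\delta]$ and to $1$ outside $[-2\delta,2\delta]$. Put $\nu=2/\delta$. For small $\varepsilon$, define
$$\widetilde H=\varepsilon^\nu+e^{-\xi^2/(2\varepsilon^2)}+\varepsilon^2\chi,\qquad \beta=\frac1{\log(2\varepsilon^{-\nu})},\qquad \bar r=\beta\log(\varepsilon^{-\nu}\widetilde H).$$
Every small $\beta$ arises in this way, and $0\le\bar r\le1$. The reward is a narrow peak inside a trench, surrounded by a high plateau. For $|\xi|\ge2\delta$ we have $\bar r\ge1-\delta-o(1)$ as $\varepsilon\to0$. This set has Gaussian measure at least $1-2\delta$, which proves the first claim.

Write $v=1-e^{-2\tau}$. The image of the peak under $\mathsf P_\tau$ is
$$B=\frac{\varepsilon}{\sqrt{v+\varepsilon^2}}\exp\Big(-\frac{e^{-2\tau}\xi^2}{2(v+\varepsilon^2)}\Big),$$
so (C.2) reads
$$-\frac{d\xi}{d\tau}=w\,\frac{-e^{-2\tau}\xi B/(v+\varepsilon^2)+\varepsilon^2(\mathsf P_\tau\chi)'}{\varepsilon^\nu+B+\varepsilon^2\,\mathsf P_\tau\chi}.\tag{C.3}$$
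The field is odd in $\xi$. Consider a trajectory starting at $z\in[\delta,1/\delta]$, which therefore stays positive. The constants below do not depend on $\varepsilon$, $z$ or $N$.

*The trajectory misses the peak.* Gaussian smoothing preserves being even and nondecreasing in $|\xi|$, so $(\mathsf P_\tau\chi)'\ge0$ for $\xi\ge0$. Thus (C.3) gives
$$-\frac{d\log\xi}{d\tau}\ge-\frac w2\,\frac{d}{d\tau}\log(v+\varepsilon^2).$$
Integrating gives $\Psi_N(z)\ge z\varepsilon^w/2$. At the endpoint, the peak term is therefore at most $\exp(-\delta^2\varepsilon^{2w-2}/8)$. Since $w<1$, this is at most $\varepsilon^\nu$ for small $\varepsilon$.

*The trajectory ends inside the trench.* Fix $\tau_1\in(0,1)$ with $\delta^{-1}\big(v(\tau_1)/v(1)\big)^{w/2}\le\delta/16$. For $\tau\ge\tau_1$ and $|\xi|\le1+1/\delta$, we have $B\ge\varepsilon/C$ and $|(\mathsf P_\tau\chi)'|\le Ce^{-\tau}$. In this region, the right side of (C.3) differs from $-we^{-2\tau}\xi/v$ by at most $C\varepsilon e^{-\tau}$. This linear field is contracting and has solution $z\,(v(\tau)/v(N))^{w/2}$. Hence
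$$\xi(\tau_1)\le\delta/16+C\varepsilon\le\delta/8.$$

For $\tau\le\tau_1$ and $0\le\xi\le\delta/4$, the vanishing of $\chi'$ on $[-\delta,\delta]$ and the formula for $B$ give
$$(\mathsf P_\tau\chi)'\le Ce^{-9\delta^2/(32v)},\qquad B\ge\tfrac12\varepsilon\,e^{-\delta^2/(32v)}.$$
The outward speed is therefore at most $C\varepsilon$, and the trajectory stays below $\delta/4$.

The two bounds give $\widetilde H(\Psi_N(z))\le2\varepsilon^\nu$, so $\bar r(\Psi_N(z))\le\beta\log2\le\delta$. Finally, $\mu_1\{|z|\notin[\delta,1/\delta]\}\le2\delta$. ∎

Now fix $\theta_*<\theta_T$ and an integer $k\ge1$. Let $\psi$ be the Hermite polynomial of degree $k$ with $\int\psi^2d\mu_1=1$. Then $\mathcal L\psi=-k\psi$, $\int\psi\,d\mu_1=0$ and $\int\psi'^2d\mu_1=k$. On $\mathbb R^n$, define
$$S=\frac1{\sqrt n}\sum_{i=1}^n\psi(y_i),\qquad\Gamma=|\nabla S|^2,\qquad\sigma_\theta^2=1+e^{2k(\theta-\theta_*)},\qquad\xi=\frac S{\sigma_\theta}.$$
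Put $a=1-\sigma_\theta^{-2}$ and $\kappa=k\sigma_\theta^{-2}$. Then $\mathcal L\xi=-k\xi$ and $\partial_\theta\xi=-ka\xi$.

**Lemma C.2 (Time Compression).** There are data densities $g=g^{(n)}$ of the above kind such that, as $n\to\infty$:

(i) $\sup_{\theta\le0}\mathbb E_\theta\big[|\Gamma-k|(1+S^2)\big]\to0$.

(ii) For each $\theta$, the law of $\xi$ under $p_\theta$ converges weakly to $\mu_1$.

(iii) The function $b:=(\partial_\theta+\nabla\log g_\theta\cdot\nabla)\xi$ satisfies $\int_I\mathbb E_\theta|b|\,d\theta\to0$ on every bounded interval $I\subset(-\infty,\theta_T]$.

*Proof.* Let $M_\theta(s)=\sigma_\theta^{-1}e^{as^2/2}$, the density of $N(0,\sigma_\theta^2)$ with respect to $\mu_1$. It satisfies $M_\theta=\mathsf P_{-k\theta}M_0$. Under $\mu_n$, the central limit theorem gives $S\Rightarrow\mu_1$. We can thus choose $q_n\to\infty$ so slowly that $q_n\le n^{1/4}$ and
$$z_n:=\int\min(M_0(S),q_n)\,d\mu_n\to1.$$
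Set $g=\min(M_0(S),q_n)/z_n$.

(i) Under $\mu_n$, the variable $\Gamma$ is an average of i.i.d. terms with mean $k$. So $\int(\Gamma-k)^2d\mu_n=O(1/n)$, and also $\int S^4d\mu_n=O(1)$. Since $g_\theta\le q_n/z_n$, Cauchy–Schwarz bounds the quantity in (i) by $O(n^{-1/4})$.

(ii) For bounded continuous $\phi\ge0$, truncation at fixed levels gives $\liminf\int\phi(S)g\,d\mu_n\ge\int\phi M_0\,d\mu_1$. Both measures are probabilities, so $S\Rightarrow M_0\mu_1$ under $g\mu_n$.

For $\phi\in C_b^\infty$ we have $\mathcal L(\phi\circ S)=k(\mathcal L\phi)\circ S+(\Gamma-k)\phi''(S)$. Duhamel's formula gives
$$\|\mathsf P_{-\theta}(\phi\circ S)-(\mathsf P_{-k\theta}\phi)\circ S\|_{L^2(\mu_n)}=O(n^{-1/2}).$$
Integrate against $g=O(n^{1/4})$ and use the symmetry of $\mathsf P$. This yields $\mathbb E_\theta\phi(S)\to\int\phi M_\theta\,d\mu_1$.

(iii) Define
$$\mathcal D(\theta)=\mathbb E_\theta\log\frac{g_\theta}{M_\theta(S)},\qquad \mathcal R=\nabla\log\frac{g_\theta}{M_\theta(S)}=\nabla\log g_\theta-aS\nabla S.$$
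We have $(\partial_\theta+\mathcal L)g_\theta=0$ and
$$(\partial_\theta+\mathcal L)\big[M_\theta(S)\big]=(\Gamma-k)(a+a^2S^2)M_\theta(S).$$
Gaussian integration by parts then gives, for $\theta<0$,
$$\mathcal D'(\theta)=\mathbb E_\theta|\mathcal R|^2-\mathbb E_\theta\big[(\Gamma-k)(a+a^2S^2)\big].$$
All integrands here have polynomial growth, since $M_\theta(S)$ enters only through the polynomial $\log M_\theta(S)$.

Moreover, $\mathcal D(-\infty)=0$, $\mathcal D(0)\le-\log z_n$ and $\int_{-\infty}^0a\,d\theta<\infty$. Together with (i), this proves $\int_{-\infty}^0\mathbb E_\theta|\mathcal R|^2d\theta\to0$. Since
$$b=a\xi(\Gamma-k)+\mathcal R\cdot\nabla\xi,$$
claim (iii) follows from (i) and Cauchy–Schwarz. ∎

### C.2 Main Proof

It suffices to prove the theorem with $6\delta$ in place of $\delta$, for $\delta<\frac12$. By continuity, there is $\theta_*\in(-\infty,\theta_T)$ at which $\eta>1$. Apply Lemma C.1 with $w_*=w(\theta_*)<1$ to obtain $\bar r$ and $H$ for the given small $\beta$. We will choose $N$, then $k$, then the dimension $n$.

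Take the data from Lemma C.2. Set $r=\chi_n\,\bar r(\xi(\cdot,\theta_T))$, where $\chi_n\in C_c^\infty$ has values in $[0,1]$ and equals $1$ on a ball of $p_{\theta_T}$-mass at least $1-1/n$. Then $r\in C_b^\infty$ and $1\le h\le e^{1/\beta}$. By Lemma C.2(ii),
$$\lim_{n\to\infty}J_{\rm ODE}(u_0)=\int\bar r\,d\mu_1\ge1-3\delta.\tag{C.4}$$

**Step 1: The effective clock.** Let $\tau(\theta)=\int_\theta^{\theta_T}\eta\kappa$. For each small fixed $s>0$, as $k\to\infty$,
$$\tau(\theta_*+s)\le\tfrac12(\max\eta)\,e^{-2ks}\to0,\qquad \tau(\theta_*-s)\ge\frac k2\int_{\theta_*-s}^{\theta_*}\eta\to\infty.$$
For large $k$ there is therefore a time $\theta_0$ with $\tau(\theta_0)=N$. As a function of $\tau\in(0,N]$, the weight $w$ converges pointwise to $w_*$.

Let $\Psi_{k,N}$ be the flow of (C.2) with this variable weight. The field $(\log\mathsf P_\tau H)'$ is uniformly bounded and Lipschitz. Grönwall's inequality gives
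$$\Psi_{k,N}\to\Psi_N\quad\text{pointwise as }k\to\infty.\tag{C.5}$$
In Steps 2–5, $N$ and $k$ are fixed and $n\to\infty$.

**Step 2: The value function is almost one-dimensional.** Put $\varphi=(\mathsf P_{\tau(\theta)}H)(\xi)$, with primes denoting derivatives in $\xi$. We have $(\mathcal L+\nabla\log g_\theta\cdot\nabla)\xi=b-\kappa\xi$ and $|\nabla\xi|^2=\Gamma/\sigma_\theta^2$. The chain rule gives
$$(\partial_\theta+\mathcal A)\varphi=(1+\eta)\,b\,\varphi'+\eta\,\sigma_\theta^{-2}(\Gamma-k)\,\varphi''.$$
By Lemma C.2, the right side tends to $0$ in $L^1(p_\theta\,d\theta)$ on $[\theta_0,\theta_T]$.

On the other hand, $(\partial_\theta+\mathcal A)h=0$. Apply Itô's formula to $(h-\varphi)^2$ along the initial SDE. For $\theta\in[\theta_0,\theta_T]$,
$$\mathbb E_\theta(h-\varphi)^2+2\int_\theta^{\theta_T}\eta\,\mathbb E_s|\nabla(h-\varphi)|^2ds\le\mathbb E_{\theta_T}(h-\varphi)^2+2e^{1/\beta}\int_{\theta_0}^{\theta_T}\mathbb E_s|(\partial_s+\mathcal A)\varphi|\,ds .$$
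The right side tends to $0$. Define
$$\mathcal W=\nabla\log h-\nabla\log\varphi=\frac{\nabla(h-\varphi)}h-\frac{(h-\varphi)\varphi'\nabla\xi}{h\varphi}.$$
Since $h,\varphi\in[1,e^{1/\beta}]$, Lemma C.2(i) now gives
$$\mathbb E_{\theta_0}(h-\varphi)^2\to0,\qquad\int_{\theta_0}^{\theta_T}\eta\,\mathbb E_\theta|\mathcal W|^2d\theta\to0.\tag{C.6}$$

**Step 3: A change of measure.** These estimates hold under $p_\theta$, and we need them along the deployed ODE. Put $\bar h=\int H\,d\mu_1$. Along (C.1), define
$$\ell_\theta=\log\frac{h(Y_\theta,\theta)}{\bar h},\qquad A_\theta=\int_{-\infty}^\theta\eta\,|\nabla\log h|^2(Y_s,s)\,ds .$$
Lemma B.3 with $e=\zeta=0$ becomes $d\log f=w\,d\ell-w(w-1)\,dA$. Since $0<w\le2$, integration by parts gives
$$\log f_\theta(Y_\theta)\le2|\ell_\theta|+2|\ell_{-\infty}|+\int_{-\infty}^\theta|\ell|\,|dw|+2A_\theta.\tag{C.7}$$
We have $|\ell|\le1/\beta$, and $w$ has finite total variation. So the right side is at most $C_0+2A_\theta$, where $C_0$ depends only on $\beta$ and the schedule. For every nonnegative function $\phi$ and every level $\bar A$, it follows that
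$$\mathbb E\big[\phi(Y_\theta)\mathbf 1\{A_\theta\le\bar A\}\big]\le e^{C_0+2\bar A}\,\mathbb E_\theta\phi.\tag{C.8}$$

**Step 4: Before $\theta_0$.** In this step, constants depend only on $\beta$ and the schedule. Let $\varepsilon_0^2=\mathbb E_{\theta_0}(h-\bar h)^2$. By (C.6), Lemma C.2(ii) and the Gaussian spectral gap,
$$\varepsilon_0^2\to\mathrm{Var}_{\mu_1}(\mathsf P_NH)\le Ce^{-2N}.$$
Along the initial SDE, $h$ is a bounded martingale. Hence
$$\sup_{-\infty\le\theta\le\theta_0}\mathbb E_\theta(h-\bar h)^2\le\varepsilon_0^2,\qquad 2\int_{-\infty}^{\theta_0}\eta\,\mathbb E_\theta|\nabla h|^2d\theta\le\varepsilon_0^2 .$$
Apply (C.8) with $\bar A=1$, using $h,\bar h\ge1$. For $\theta\le\theta_0$ this gives
$$\mathbb E\min(A_{\theta_0},1)\le C\varepsilon_0^2,\qquad\mathbb E\big[|\ell_\theta|\mathbf 1\{A_{\theta_0}\le1\}\big]\le C\varepsilon_0.$$
Also,
$$\mathrm{TV}(\rho_{\theta_0},p_{\theta_0})=\mathbb E\big(1-1/f_{\theta_0}(Y_{\theta_0})\big)_+\le\mathbb E\min\big(1,(\log f_{\theta_0}(Y_{\theta_0}))_+\big).$$
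Combining these bounds with (C.7), we obtain
$$\limsup_{n\to\infty}\big[\Pr(A_{\theta_0}>1)+\mathrm{TV}(\rho_{\theta_0},p_{\theta_0})\big]\le C_1e^{-N},\tag{C.9}$$
where $C_1$ does not depend on $N$ or $k$.

**Step 5: After $\theta_0$.** Along (C.1), the statistic $\xi_\theta=\xi(Y_\theta,\theta)$ and the quantity $A_\theta$ satisfy
$$\frac{d\xi_\theta}{d\theta}=w\eta\kappa\,(\log\varphi)'+e_1,\qquad\frac{dA_\theta}{d\theta}\le2\eta\kappa\,|(\log\varphi)'|^2+e_2,$$
where
$$e_1=b+w\eta\big[\sigma_\theta^{-2}(\Gamma-k)(\log\varphi)'+\nabla\xi\cdot\mathcal W\big],\qquad e_2=2\eta\big[|\Gamma-k|\,|(\log\varphi)'|^2+|\mathcal W|^2\big].$$
Lemma C.2 and (C.6) give $\int_{\theta_0}^{\theta_T}\mathbb E_\theta(|e_1|+e_2)\,d\theta\to0$.

Let $L=\sup|H'|$. Since $|(\log\varphi)'|\le Le^{-\tau}$, the first term in the bound on $dA_\theta/d\theta$ integrates to at most $L^2$. Set $\bar A=L^2+3$. By (C.8),
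$$\Xi:=\int_{\theta_0}^{\theta_T}(|e_1|+e_2)(Y_\theta,\theta)\,\mathbf 1\{A_\theta\le\bar A\}\,d\theta\to0\quad\text{in }L^1.$$

On the event $\{A_{\theta_0}\le1,\ \Xi\le1\}$, we have $A_\theta\le L^2+2$ up to the first time $A$ reaches $\bar A$. So $A$ never reaches $\bar A$, and $\int_{\theta_0}^{\theta_T}|e_1|\le\Xi$. On this event Grönwall's inequality gives
$$|\xi_{\theta_T}-\Psi_{k,N}(\xi_{\theta_0})|\le C\,\Xi,$$
with $C$ independent of $n$. Now use $r\le\bar r(\xi)$, the Lipschitz continuity of $\bar r$, (C.9) and Lemma C.2(ii):
$$\limsup_{n\to\infty}J_{\rm ODE}(u_\beta)\le\int\bar r\circ\Psi_{k,N}\,d\mu_1+C_1e^{-N}.$$

**Step 6: Choice of parameters.** Choose $N\ge1$ with $C_1e^{-N}\le\delta$. By (C.5) and Lemma C.1, choose $k$ so that the last integral is at most $4\delta$. For large $n$ we get $J_{\rm ODE}(u_\beta)\le6\delta$, while (C.4) gives $J_{\rm ODE}(u_0)\ge1-4\delta$. Finally, $J_{\rm SDE}(u_\beta)\ge F\ge J_{\rm SDE}(u_0)=J_{\rm ODE}(u_0)$ by (3.1). ∎

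## D Proof of Theorem 4.4

### D.1 Preliminaries

Let $\mathcal T^\pi$ be the Bellman operator of a policy $\pi$. Iterating this monotone operator shows that
$$\mathcal T^\pi V\ge V-b\quad\Longrightarrow\quad V^\pi\ge V-\frac b{1-\gamma}\qquad(b\ge0).\tag{D.1}$$
Define
$$\bar V_k=\frac1k\sum_{j<k}V_j,\qquad r_k=\frac1k\sum_{j<k}\widehat Q_j,\qquad\beta_k=\frac1{\alpha k}.$$
Since $Q_j=R+\gamma PV_j$,
$$\|r_k-(R+\gamma P\bar V_k)\|_\infty\le\epsilon.\tag{D.2}$$

**Lemma D.1 (Every Iterate Is a Regularized Optimum).** At each state $s$, the iterate $u_k$ solves (3.1) with reward $r_k(s,\cdot)$ and parameter $\beta_k$. The optimal value $F_k(s)$ satisfies
$$\bar V_k-\epsilon\ \le\ F_k\ \le\ \bar V_k+\frac{1/k+2\epsilon}{1-\gamma}.\tag{D.3}$$

*Proof.* Fix $s$. Let $q_j=\alpha\sum_{i<j}\widehat Q_i(s,\cdot)$, and let $\mathcal F_j$ be the value of (3.1) with reward $q_j$ and $\beta=1$. Suppose $u_j$ attains $\mathcal F_j$, as it does for $j=0$. By (3.2), for every admissible $u$,
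$$\alpha\,\mathbb E^u\widehat Q_j-K(u\,|\,u_j)=\mathbb E^uq_{j+1}-K(u\,|\,u_0)-\mathcal F_j .$$
Hence $u_{j+1}$ attains $\mathcal F_{j+1}$. Induction and division by $\alpha k$ prove the first claim, with $F_k=\mathcal F_k/(\alpha k)$.

Evaluating the identity at $u_j$ and at $u_{j+1}$ gives
$$\mathbb E^{u_j}\widehat Q_j\ \le\ \frac{\mathcal F_{j+1}-\mathcal F_j}\alpha\ \le\ \mathbb E^{u_{j+1}}\widehat Q_j.\tag{D.4}$$
The left side is at least $V_j-\epsilon$. Averaging over $j<k$ proves the lower bound in (D.3).

Inequality (D.4) also implies $\mathbb E^{u_{j+1}}Q_j\ge V_j-2\epsilon$ at every state. By (D.1), $V_j\le V_{j+1}+2\epsilon/(1-\gamma)$. Therefore
$$\mathbb E^{u_{j+1}}\widehat Q_j\le\mathbb E^{u_{j+1}}(R+\gamma PV_j)+\epsilon\le V_{j+1}+\frac{2\epsilon}{1-\gamma}.$$
Averaging and using $V_k-V_0\le1/(1-\gamma)$ proves the upper bound. ∎

**Lemma D.2 (Cost of Reaching an Action).** Let $u_0$ be regular and $a\in\mathbb R^d$. For each $k\ge2$ there is an admissible $u$ with $\mathbb E^u|Z_T-a|\le C/k$ and $K(u\,|\,u_0)\le C\log k$, where $C$ does not depend on $k$.

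*Proof.* Use $u_0$ on $[0,T/2]$. On $(T/2,T]$, choose $u$ so that the drift of (2.2) is $(a-x)/\nu_t$, where $\nu_t=T-t+k^{-2}$. Then
$$d\big[(Z_t-a)/\nu_t\big]=\nu_t^{-1}\sqrt{\lambda_t}\,dW_t,$$
so $\mathbb E|Z_t-a|^2\le C\nu_t$. On this interval $\lambda$ is bounded below and the initial drift has linear growth. Hence $K(u\,|\,u_0)\le C\int_{T/2}^T dt/\nu_t\le C\log k$. ∎

### D.2 Main Proof

Let $\mathcal T$ be the Bellman operator of the ODE policy of $u_k$.

(a) Apply Theorem 4.1 at each state, with reward $r_k(s,\cdot)$. Together with (D.2) and (D.3), it gives
$$\mathcal T\bar V_k(s)\ge\mathbb E\,r_k(s,Y_T)-\epsilon\ge F_k(s)-\epsilon\ge\bar V_k(s)-2\epsilon.$$
Now apply (D.1).

(b) Write $\omega=\log k/k+\epsilon$. Let $\pi^\star$ choose a maximizer $a^\star(s)$ of $Q^\star(s,\cdot)$. The function $R+\gamma P\bar V_k$ is Lipschitz in the action, uniformly in $k$. Use the velocity from Lemma D.2, with $a=a^\star(s)$, as a competitor in (3.1). This gives
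$$F_k\ge\mathcal T^{\pi^\star}\bar V_k-C\omega.$$
By (D.3), $\bar V_k\ge\mathcal T^{\pi^\star}\bar V_k-C\omega$. Iterating this inequality yields $\bar V_k\ge V^\star-C\omega$.

Since $Q_j\le Q^\star$, we have $\sup_ar_k(s,a)\le V^\star(s)+\epsilon$. So at each state, the training regret satisfies
$$\sup_ar_k(s,a)-F_k(s)\le V^\star(s)-\bar V_k(s)+2\epsilon\le C\omega .$$
Apply Theorem 4.1 in the exact case and Theorem 4.3(b) in the regular case. Their constants do not depend on the reward, and $\beta_k\le C\omega$. Therefore
$$\mathbb E\,r_k(s,Y_T)\ge\sup_ar_k(s,a)-C\omega\ge F_k(s)-C\omega.$$
By (D.2) and (D.3), $\mathcal T\bar V_k\ge\bar V_k-C\omega$. Then (D.1) and the bound on $\bar V_k$ give $V_k^{\rm ODE}\ge V^\star-C\omega$. Since $V_k^{\rm ODE}\le V^\star$, the proof is complete. ∎

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22, 2021.
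- N. Beltran-Velez et al. The reward was in your data all along: Correcting flow matching with discriminator-guided RL. arXiv:2606.19162, 2026.
- J. Benton, G. Deligiannidis, A. Doucet. Error bounds for flow matching methods. arXiv:2305.16860, 2023.
- K. Chen et al. $\pi_{RL}$: Online RL fine-tuning for flow-based vision-language-action models. arXiv:2510.25889, 2025.
- M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, J. Lu. What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074, 2024.
- S. Dandapanthula, N. Boffi. Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884, 2026.
- T. Deveney et al. Closing the ODE-SDE gap in score-based diffusion models through the Fokker-Planck equation. arXiv:2311.15996, 2023.
- C. Domingo-Enrich, M. Drozdzal, B. Karrer, R. T. Q. Chen. Adjoint Matching: Fine-tuning flow and diffusion generative models with memoryless stochastic optimal control. arXiv:2409.08861, 2024.
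- Y. Gong et al. Path-space mirror descent for on-policy reinforcement learning under the generalized Schrödinger bridge. arXiv:2603.21621, 2026.
- E. Jiang, Z. Ma. Distribution-guided classifier-free guidance. arXiv:2607.19725, 2026.
- Y. Jiao, Y. Chen, G. Li. Towards a unified framework for guided diffusion models. arXiv:2512.04985, 2025.
- H. J. Kappen. Path integrals and symmetry breaking for optimal control theory. *J. Stat. Mech.*, 2005.
- M. Ledoux. Chaos of a Markov operator and the fourth moment condition. *Ann. Probab.* 40, 2012.
- G. Li, Y. Jiao. Provable efficiency of guidance in diffusion models for general data distribution. arXiv:2505.01382, 2025.
- Y. Lipman et al. Flow matching for generative modeling. arXiv:2210.02747, 2022.
- J. Liu et al. Flow-GRPO: Training flow matching models via online RL. arXiv:2505.05470, 2025.
- C. Lu et al. Maximum likelihood training for score-based diffusion ODEs by high-order denoising score matching. *ICML*, 2022.
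- M. Skreta et al. Feynman-Kac correctors in diffusion: Annealing, guidance, and product of experts. arXiv:2503.02819, 2025.
- M. Su, T.-E. Lin, J. Y.-C. Hu, G. Ye, H. Lu, S. Wu, Z. Wang, H. Liu. Flow matching reinforcement learning via SDE inference. arXiv preprint, November 2026.
- S. Takakura, A. Wachi, R. Higuchi, K. Miyaguchi, T. Suzuki. Steepest guidance: A practical and principled approach to inference-time alignment of flow and diffusion-based models. arXiv:2609.39091, 2026.
- Z. Xue et al. DanceGRPO: Unleashing GRPO on visual generation. arXiv:2505.07818, 2025.
- H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg-Landau models. *Lett. Math. Phys.* 22, 1991.
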